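# Optimal Transport Between Gaussian Mixtures Has No Closed Form and Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training-free flow matching between Gaussian mixture models (GMMs) replaces the Wasserstein cost by a component-wise surrogate, on the premise that the true cost is out of reach. We prove this premise in a strong form. Already for three source and two target components in $\mathbb R^5$, the distance $W_2$ is not definable in any o-minimal structure. For a larger but fixed dimension and number of components, optimal transport between GMMs with rational parameters performs universal computation. If singular covariances are allowed, equality of two distances is undecidable, and no algorithm finds the midpoint of an optimal flow within error $W_2/10$. For positive definite covariances, the latter task is PSPACE-hard, and computing the distance to a prescribed number of bits is PSPACE-complete. Finally, in growing dimension, approximating $W_2$ within a stretched-exponential factor is NP-hard, even for spherical covariances that tend to the identity.

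## I. Introduction

The least kinetic energy of a flow between two distributions is their squared Wasserstein distance [1]. For two Gaussians, this cost and the optimal flow are explicit. For two GMMs, the standard approach transports each pair of components and then solves a finite coupling problem [2], [3]. The same design underlies recent training-free Schrödinger bridges [4], [5].

Our starting point is the work of Rostami, Laleg-Kirati and Tembine [6]. They construct an explicit surrogate for the cost of a Gaussian pair and bound its Wasserstein gap in a local commuting regime. For ill-conditioned covariances they recommend exact Gaussian transport. These guarantees concern one pair of components at a time. Three questions remain for the mixtures themselves. Can an explicit surrogate be exact? Is an exact method available near the boundary of the covariance cone? Does the local commuting regime admit a surrogate with bounded relative error?

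It is often stated that $W_2$ between GMMs has no closed form and is intractable, but we know of no proof of either statement. Delon and Desolneux [3] observed that optimal couplings are generally not GMMs. The closest complexity results concern other inputs, in growing dimension. Transport is #P-hard for semi-discrete and product measures [7], [8], and barycenters are NP-hard [9]. Lee, Boche and Kutyniok [10] proved noncomputability of various optimizers, including Wasserstein dual potentials. Their inputs are real numbers or densities given by programs, and their obstruction also applies to linear programming. Our inputs are finite lists of rational numbers.

We answer all three questions negatively. The contributions are the following.

1. We show that $W_2$ between nondegenerate GMMs has no closed form, in the sense of o-minimality.
2. We make optimal couplings of GMMs simulate an arbitrary program, with a quantitative stability bound.
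3. We deduce undecidability for singular covariances and PSPACE-completeness for positive definite ones. Both hold with a fixed dimension and a fixed number of components.
4. We show that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time surrogate has a useful multiplicative guarantee, even in the local commuting regime.

The simulation of machines by dynamical systems has precedents in [11] and, for measure-preserving actions, in [12]. Computing on uncontrolled memory and then restoring it is an idea from catalytic computation [13]. The new steps here are to force such dynamics through the quadratic cost alone, and to let a computation on a tiny set determine the whole optimal coupling.

*Organization of the paper.* Section II defines the problems and Section III treats closed forms. Section IV gives the simulation, and Section V draws its consequences. Section VI treats the local commuting regime. Sections VII and VIII give a regime map and conclude. The longer proofs are in the Appendix.

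*Notation.* Table I lists the recurring symbols.

**Table I. Basic notation.**

| Symbol | Meaning |
|---|---|
| $\mathcal G(d,K)$ | GMMs on $\mathbb R^d$ with at most $K$ components and positive semidefinite covariances |
| $\mathcal G_{++}(d,K)$ | the same, with positive definite covariances |
| $\gamma$ | standard Gaussian measure, or its density |
| $W$ | $W_2(\rho_0,\rho_1)$ |
| $N$ | bit length of the input |

## II. Problem Formulation

Let
$$\rho_0=\sum_{i=1}^{K_0}a_i\,\mathcal N(\mu_i^0,\Sigma_i^0),\qquad \rho_1=\sum_{j=1}^{K_1}b_j\,\mathcal N(\mu_j^1,\Sigma_j^1).$$
Then $W^2$ is the minimum of $\mathbb E\|X-Y\|^2$ over couplings of $\rho_0$ and $\rho_1$. A *midpoint* is the law of $(X+Y)/2$ under an optimal coupling. Midpoints are exactly the marginals at time $1/2$ of minimum-action flows [14, Chs. 7–8].

Algorithms receive rational weights, means and covariances, written in binary. We study two tasks.

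- **Distance.** Given also $\ell$ in unary, output $W^2$ within $2^{-\ell}$.
- **Midpoint.** Given $\rho_0\ne\rho_1$, output a finitely supported rational probability measure within $W_2$-distance $W/10$ of some midpoint.

The second task is coarse, since $\rho_0$ itself is at distance $W/2$ from every midpoint.

We describe a GMM as the law of $\mathsf X(u,x)$, where $u$ is a finite random label, $x\sim\gamma$ is independent of $u$, and $\mathsf X(u,\cdot)$ is affine. The target is likewise the law of $\mathsf Y(v,y)$. By the gluing lemma, every coupling of the two mixtures is the image of a *latent coupling* of $(u,x)$ and $(v,y)$.

Finally, let $\rho^s=\rho*\mathcal N(0,s^2I)$. For $s>0$ this mixture has positive definite covariances, and
$$W_2(\rho,\rho^s)\le s\sqrt d.\tag{1}$$

## III. Does the Wasserstein Cost Have a Closed Form?

An expansion of the real field is *o-minimal* if each definable subset of $\mathbb R$ is a finite union of points and intervals. A single such structure contains the exponential, the logarithm, the Gaussian distribution function, and all analytic functions restricted to compact boxes [15], [16].

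Definability is preserved by algebraic operations, composition, case distinctions, limits in a real parameter, and finite-dimensional optimization. It therefore covers matrix square roots and logarithms, the mixture distance of [2], [3], and both costs of [6], including their entropic couplings.

**Theorem 1 (No closed form).** *Let $d=5$, $K_0=3$ and $K_1=2$. As a function of the weights, means and positive definite covariances, $W_2(\rho_0,\rho_1)$ is not definable in any o-minimal expansion of the real field.*

*Proof.* Identify $\mathbb R^5$ with $\mathbb C^2\times\mathbb R$, and fix $\omega\in\mathbb C$ with $|\omega|=1$. Let $x,y$ be standard Gaussian in $\mathbb C=\mathbb R^2$. Give the source labels $1,2,3$ the weights $\frac14,\frac14,\frac12$, and give the target labels $\pm$ equal weights. Set
$$\mathsf X(1,x)=(x,\omega x,\operatorname{Im}x),\quad \mathsf X(2,x)=(x,\omega^2x,0),\quad \mathsf X(3,x)=(x,x,0),$$
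$$\mathsf Y(+,y)=(y,0,1),\qquad \mathsf Y(-,y)=(0,y,-1).$$
Pointwise,
$$\langle\mathsf X,\mathsf Y\rangle\le\tfrac12|x|^2+\tfrac12|y|^2+\mathbf 1_{u=1}|\operatorname{Im}x|.$$
Since $\mathbb E\|\mathsf X\|^2=17/4$ and $\mathbb E\|\mathsf Y\|^2=3$, we obtain
$$W^2\ge \frac{13}{4}-\frac1{\sqrt{2\pi}}.\tag{2}$$
A latent coupling attains this bound exactly when the following hold almost surely:

- if $v=+$, then $y=x$;
- if $v=-$, then $y$ equals $\omega x$, $\omega^2x$, $x$ for $u=1,2,3$ respectively;
- if $u=1$, then $v$ is the sign of $\operatorname{Im}x$.

Let $\chi$ be the indicator of the upper half-plane. Let $f(x)$ and $g(x)$ be the probabilities of $v=+$ given $(2,x)$ and $(3,x)$. The two target constraints are
$$\chi(y)+f(y)+2g(y)=2,\qquad \chi(\bar\omega y)+f(\bar\omega^2y)+2g(y)=2.$$
For any $f$ with values in $[0,1]$, the first equation defines $g$ with values in $[0,1]$. Hence equality holds in (2) if and only if some measurable $f:\mathbb C\to[0,1]$ satisfies
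$$f(\bar\omega^2y)-f(y)=\chi(y)-\chi(\bar\omega y)\quad\text{a.e.}\tag{3}$$

Take $\omega=e^{i\pi/n}$ with $n\ge2$. Let $D_j$ be the sector $j\pi/n<\arg y<(j+1)\pi/n$, with $j$ taken modulo $2n$. The right side of (3) is $\mathbf 1_{D_0}-\mathbf 1_{D_n}$.

If $n$ is even, the indicator of $D_n\cup D_{n+2}\cup\dots\cup D_{2n-2}$ solves (3). If $n$ is odd, integrate (3) against $\gamma$ over the union of the even sectors. The left side gives $0$ and the right side gives $1/(2n)$, so there is no solution.

Thus the set of $\omega$ with equality in (2) has infinitely many connected components. If $W_2$ were definable for positive definite covariances, letting $s\to0$ in (1) would make this subset of the circle definable. This contradicts o-minimality. ∎

In this example the optimal coupling counts sectors modulo two. We now replace this count by an arbitrary computation.

## IV. Gaussian Mixtures That Run a Program

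### A. Rotation automata and their mixtures

Write $x=(z_0,\dots,z_{m-1})\in\mathbb C^m=\mathbb R^{2m}$. A *rotation automaton* has a finite set $Q$ of states and a finite set $E$ of transitions. Each state $q$ carries a vector $w_q$, which is either zero or the coordinate vector that reads one $\operatorname{Im}z_a$.

A transition has the form $e=(q,g,O_e,q')$, where $g\in\{w_q,-w_q\}$ and $O_e$ is a rational orthogonal matrix. It is *enabled* at the configuration $(q,x)$ if $\langle g,x\rangle\ge0$, and it leads to $(q',O_ex)$.

A *circulation* is a family of measurable functions $f_e:\mathbb C^m\to[0,1]$, each vanishing where $e$ is not enabled, such that for every state $q$,
$$\sum_{e\text{ from }q}f_e(x)=1=\sum_{e\text{ into }q}f_e(O_e^{-1}x)\quad\text{a.e.}\tag{4}$$

We turn the automaton into two GMMs. Both use the label set $Q\sqcup E$, of size $K$, with uniform weights. Put $w_e=0$ for $e\in E$. Each transition $e=(q,g,O_e,q')$ defines three ordered pairs of labels $(u,v)$, called *arcs*, with data $(O_{uv},g_{uv})$:
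$$(q,e):\ (I,g),\qquad (e,e):\ (I,0),\qquad (e,q'):\ (O_e,0).$$

Let $d=K(2m+1)+2$. Split $\mathbb R^d$ into one block of size $2m+1$ for each label, followed by two more coordinates. Fix a state $h$, a transition $e_1$, and an integer $\Lambda>0$.

- The vector $\mathsf X(u,x)$ has $(1,x)$ in block $u$ and zero in the other blocks. Its last two coordinates are $(\Lambda\mathbf 1_{u=h},0)$.
- The vector $\mathsf Y(v,y)$ has $(1,O_{uv}^\top y+g_{uv})$ in each block $u$ for which $(u,v)$ is an arc, and zero in the other blocks. Its last two coordinates are $(0,\Lambda\mathbf 1_{v=e_1})$.

Their laws $\rho_0,\rho_1$ are rational members of $\mathcal G(d,K)$. Define the *slack*
$$S=1+\tfrac12\|x\|^2+\tfrac12\|y\|^2+|\langle w_u,x\rangle|-\langle\mathsf X(u,x),\mathsf Y(v,y)\rangle.$$
If $(u,v)$ is not an arc, then $S\ge1$. On an arc,
$$S=\tfrac12\|y-O_{uv}x\|^2+|\langle w_u,x\rangle|-\langle g_{uv},x\rangle\ge0.\tag{5}$$

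**Lemma 1 (Couplings and circulations).** *There is a constant $c_*$, independent of the matrices $O_e$, such that every latent coupling has cost $c_*+2\mathbb ES$. Latent couplings with $\mathbb ES=0$ correspond bijectively to circulations, up to null sets.*

*Proof.* The difference $\|\mathsf X-\mathsf Y\|^2-2S$ is a function of $(u,x)$ plus a function of $(v,y)$. Its mean $c_*$ is therefore fixed by the marginals. By rotation invariance of $\gamma$, it does not depend on the $O_e$.

Suppose that $S=0$ almost surely. By (5), $(q,x)$ is sent only to points $(e,x)$ with $e$ enabled. Call the corresponding probabilities $f_e(x)$. The target marginal at label $e$ forces $(e,x)$ to be sent to itself with probability $1-f_e(x)$. It is therefore sent to $(q',O_ex)$ with probability $f_e(x)$. The remaining marginal constraints are exactly (4). Conversely, these rules turn any circulation into a coupling with zero slack. ∎

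### B. Counters from rotations

Fix a counter machine $M$ with registers $1,\dots,r$. It can increment a register, test it for zero, and decrement it if it is nonzero. It starts with $n$ in register 1 and zero in the others. If it halts, it outputs $M(n)\in\{0,1,2\}$. We may assume that register $r$ is a clock, which is incremented after each original instruction and is not otherwise used. Implicit constants in this section and its proofs depend only on $M$.

Let $m=2r+1$. Choose Gaussian primes $p_0,\dots,p_{m-1}$ whose norms are distinct primes congruent to $1$ modulo $4$. Put
$$\lambda_a=p_a/\bar p_a,\qquad U=\operatorname{diag}(\lambda_0,\dots,\lambda_{m-1}).$$
By unique factorization, the $\lambda_a$ are multiplicatively independent.

The input $n$ is encoded by a rational point $\zeta=e^{i\theta}$ of the unit circle with
$$2n+1<\pi/\theta<2n+2.\tag{6}$$
Such a point, of the form $(1+it)/(1-it)$ with $t$ rational, can be found in time polynomial in the bit length of $n$.

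Let $R_0$ multiply $z_0$ by $\zeta$. For $1\le j\le r$, let $R_j$ multiply both $z_{2j-1}$ and $z_{2j}$ by $\lambda_0$. Define the *colors*
$$c_0(x)=\operatorname{sign}\operatorname{Im}z_0,\qquad c_j(x)=\operatorname{sign}(\operatorname{Im}z_{2j-1}\operatorname{Im}z_{2j}).$$
Call $x$ *generic* if none of the numbers $\operatorname{Im}z_a$ and $\operatorname{Im}(z_{2j}\bar z_{2j-1})$ vanishes anywhere on its orbit under the abelian group generated by $R_0,\dots,R_r,U$. Generic points form an invariant set of full measure, and we restrict attention to them.

Let $[-a,b]$ be the maximal integer interval containing $0$ on which $l\mapsto c_j(R_j^lx)$ is constant. It is finite, as shown in Appendix A. We say that register $j$ has *value* $a$ and *capacity* $a+b$.

The register is zero exactly when $R_j^{-1}$ changes its color, and full exactly when $R_j$ does. An automaton tests either condition by a loop-free routine: it reads the color, rotates, reads again, and rotates back. The map $R_j$ increments a register that is not full, and $R_j^{-1}$ decrements one that is not zero. By (6), register 0 has capacity $2n$ or $2n+1$.

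Our automaton has a *hub* $h$ with $w_h=0$. Exactly two transitions $e_0,e_1$ leave the hub, both with matrix $I$. The transition $e_b$ launches branch $b$.

> **Algorithm 1: Branch $b\in\{0,1\}$**
>
> 1. If one of the registers $0,\dots,r$ is nonzero, go to step 5.
> 2. Increment register 0 until it is full. After every second increment, increment register 1.
> 3. Run $M$. If it halts with an output other than $b$, enter a *dead* state.
> 4. Decrement every register to zero.
> 5. Apply $U^b$ while returning to the hub.
>
> If step 2 or 3 requests an increment of a full register $j\ge1$, jump to step 4.

Each state other than the hub and the dead state has one *program transition* for each $g\in\{w_q,-w_q\}$. Its matrix is $I$, $U$ or some $R_j^{\pm1}$. In addition, every state $q\ne h$ has an *idle transition* $(q,g,I,q)$ for each such $g$.

The *run* from a configuration follows the enabled program transitions until it returns to the hub or dies. When $M$ halts on $n$ after $T$ steps, we write $P=n+T+2$.

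**Lemma 2 (Behavior of the runs).**

*(a) Branch $b$, launched from $(h,x)$, either dies or returns to $(h,U^bx)$. It dies only if $M(n)$ is defined and differs from $b$.*

*(b) The run from every configuration $(q,x)$ with $q\neq h$ ends. For $0<\xi\le1/2$, all these runs have length at most $((n+2)/\xi)^{O(1)}$, except on a set of $x$ of measure at most $\xi$.*

*(c) Suppose that $M(n)$ is defined and differs from $b$. There is $L=P^{O(1)}$ with the following property. For every generic $x$ and $V\in\{U,U^{-1}\}$, there is $0\le l\le L$ such that branch $b$, launched from $(h,V^lx)$, dies within $L$ steps.*

*Proof.* See Appendix A. ∎

### C. The optimal coupling reads the output

**Lemma 3 (The surviving branch).** *If $M(n)=b\in\{0,1\}$, or if $M(n)$ is undefined and $b\in\{0,1\}$ is arbitrary, then there is exactly one circulation with $f_{e_b}=1$ a.e. It takes only the values $0$ and $1$.*

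*Proof.* See Appendix B. ∎

The next lemma is the main step. A wrong branch may die only on a tiny set of starting points. Nevertheless, conservation of mass along the orbits of $U$ closes that branch everywhere.

**Lemma 4 (Quantitative rigidity).** *There is a constant $A_0$ such that the following holds for $0<\varepsilon\le1/2$ and $b\in\{0,1\}$. If $M(n)$ is defined and differs from $b$, then every latent coupling with $\mathbb ES\le(\varepsilon/P)^{A_0}$ satisfies*
$$\mathbb P(u=h,\ v=e_b)\le\varepsilon.$$

*Proof.* See Appendix C. ∎

For a probability measure $\mu$ on $\mathbb R^d$, define
$$F(\mu)=\Big(\int\max\{0,\min(t_{d-1},t_d)\}^2\,d\mu(t)\Big)^{1/2}.$$
This is the $L^2(\mu)$ norm of a 1-Lipschitz function. Hence $F$ is 1-Lipschitz with respect to $W_2$.

**Theorem 2 (Simulation).** *For every counter machine $M$ there are constants $d,K,A,c_*$ and $\sigma>0$, with $\sigma^2$ rational, and rational mixtures $\rho_0,\rho_{1,n}\in\mathcal G(d,K)$. The mixture $\rho_{1,n}$ is computable in time polynomial in the bit length of $n$, and $W=W_2(\rho_0,\rho_{1,n})$ satisfies $\sigma\le W\le1.45\,\sigma$. Moreover:*

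*(i) If $M(n)=2$, then $W^2\ge c_*+P^{-A}$. In every other case, including nontermination, $W^2=c_*$.*

*(ii) If $M(n)=b\in\{0,1\}$, then the optimal coupling is unique and is induced by a map. Every coupling $(X,Y)$ of cost at most $c_*+P^{-A}$ satisfies*
$$\Big|F\Big(\operatorname{Law}\frac{X+Y}2\Big)-\frac{b\sigma}2\Big|\le\frac\sigma{20}.\tag{7}$$

*Proof.* Use the mixtures of the automaton above. They depend on $n$ only through $\zeta$, which does not enter $\rho_0$ or $c_*$. Put $\sigma=\Lambda/\sqrt K$. The last two coordinates contribute exactly $2\sigma^2$ to the cost of every coupling. The contribution of the others is bounded independently of $n$ and $\Lambda$. A large fixed $\Lambda$ therefore gives the bounds on $W$.

Let $\varepsilon=1/(200K)$. Choose $A$ so that cost at most $c_*+P^{-A}$ implies $\mathbb ES\le\min\{\varepsilon,(\varepsilon/P)^{A_0}\}$. For such a coupling, put $\pi_b=K\,\mathbb P(u=h,v=e_b)$. Since $S\ge1$ off the arcs,
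$$1-\tfrac1{200}\le\pi_0+\pi_1\le1.$$
Lemma 4 gives $\pi_b\le1/200$ whenever $M(n)$ is defined and differs from $b$. If $M(n)=2$, these inequalities are incompatible. In all other cases, Lemmas 1 and 3 give a coupling of cost $c_*$. This proves (i).

The value of $F$ in (7) is exactly $\frac\sigma2\sqrt{\pi_1}$. We have $\pi_1\le1/200$ if $M(n)=0$, and $\pi_1\ge0.99$ if $M(n)=1$. This proves (7).

Finally, if $M(n)=b\in\{0,1\}$, every optimal coupling has zero slack. Letting $\varepsilon\to0$ in Lemma 4 gives $f_{e_b}=1$ a.e. By Lemma 3, the latent coupling is unique and deterministic. Since $\mathsf X$ is injective, its image is induced by a map. ∎

## V. Undecidability and PSPACE-Completeness

**Theorem 3 (Undecidability).** *There are integers $d,K$ and fixed rational mixtures $\rho_0,\rho_*\in\mathcal G(d,K)$ such that, for inputs $\rho_1\in\mathcal G(d,K)$:*

*(a) no algorithm decides whether $W_2(\rho_0,\rho_1)=W_2(\rho_0,\rho_*)$;*

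*(b) no algorithm solves Midpoint;*

*(c) no algorithm solves Midpoint within a computable time bound, even under the promise that the optimal coupling is unique and induced by a map.*

**Theorem 4 (Positive definite covariances).** *For the same fixed $d$ and $K$, both Distance and Midpoint are PSPACE-hard on $\mathcal G_{++}(d,K)$. Distance can be solved in polynomial space for arbitrary GMMs, with $d$ and $K$ part of the input.*

*Proof of Theorems 3 and 4.* A counter machine simulates a Turing machine by storing the two halves of its tape as integers [17]. A computation with time $t$ and space $s$, including the input, takes $t\,2^{O(s)}$ counter steps.

Let $\varphi_l$ be the $l$-th partial computable function. Apply Theorem 2 to one machine $M$ with the following behavior.

- On input $4l$, it outputs $1-\varphi_l(l)$ if $\varphi_l(l)\in\{0,1\}$, and otherwise runs forever.
- On input $4l+1$, it outputs $2$ if $\varphi_l(l)$ is defined, and otherwise runs forever.
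- On input $4l+2$, it evaluates the quantified Boolean formula with binary code $l$ in polynomial space. It outputs $1$ for true and $0$ for false.
- On input $4l+3$, it does the same but outputs $2$ for true.

Let $\rho_*=\rho_{1,n_0}$, where $M(n_0)$ is undefined. By Theorem 2(i), the test in Theorem 3(a), applied to $\rho_{1,4l+1}$, would decide the halting problem.

Next, suppose that $M(n)=b\in\{0,1\}$. By (7), every valid answer $\mu$ to Midpoint satisfies
$$|F(\mu)-b\sigma/2|\le\sigma/20+W/10<\sigma/5.\tag{8}$$
Thus $b$ is recovered by comparing the rational numbers $F(\mu)^2$ and $\sigma^2/16$.

Assume that an algorithm for Midpoint exists, and let $D(l)\in\{0,1\}$ be the bit recovered from its answer on $\rho_{1,4l}$. Then $D$ is total and computable, so $D=\varphi_l$ for some $l$. For this $l$ we get $D(l)=M(4l)=1-D(l)$, a contradiction. This proves Theorem 3(b).

For (c), stop the algorithm at its time bound and set $D(l)=0$ if it has not produced a measure. Again $D$ is total and computable. By Theorem 2(ii), the diagonal instance satisfies the promise, so the same contradiction follows.

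For Theorem 4, take $n\in\{4l+2,4l+3\}$, so that $\log P$ is polynomial in the length of the formula. Replace both mixtures by their smoothings with $s=2^{-k}$, where $k$ is a sufficiently large polynomial in that length. By (1), this changes $W^2$ by $O(s)$. The gap in Theorem 2(i) survives, which proves hardness of Distance.

Now let $n=4l+2$, and let $(X^s,Y^s)$ be optimal for the smoothed pair. By gluing, there are $X\sim\rho_0$ and $Y\sim\rho_{1,n}$ within $L^2$-distance $s\sqrt d$ of $X^s$ and $Y^s$ respectively. Their cost is at most
$$(\sqrt{c_*}+4s\sqrt d)^2\le c_*+P^{-A}.$$
Hence (7) applies, and (8) holds for the smoothed instance with an extra error $O(s)$. The total error remains below $\sigma/4$, so Midpoint decides the formula.

The polynomial-space algorithm is given in Appendix D. ∎

**Remark 1.** In Theorem 4 the optimal map $T$ exists and is unique. If $\widehat T$ is within $W/5$ of $T$ in $L^2(\rho_0)$, then the law of $(X+\widehat T(X))/2$ is within $W/10$ of the midpoint. So even a rough approximation of the optimal initial velocity $T(x)-x$ determines the PSPACE-hard bit.

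## VI. The Local Commuting Regime

The preceding instances have singular or badly conditioned covariances. The gap bounds of [6] concern the opposite regime, in which the covariances commute and
$$\hat\rho=\big\|(\Sigma_i^0)^{-1/2}(\Sigma_j^1-\Sigma_i^0)(\Sigma_i^0)^{-1/2}\big\|<1.$$
The next result shows that accuracy for each pair does not lead to relative accuracy for the mixtures.

**Theorem 5 (No multiplicative surrogate).** *There is $c>0$ such that approximating $W$ within a factor $2^{N^c}$ is NP-hard when $d$ and $K$ are part of the input. This holds even if every covariance has the form $tI$ with $1-1/d\le t\le1$. In particular, all covariances commute, all have condition number one, and $\hat\rho\le1/(d-1)$ for every pair.*

*Proof.* See Appendix E. ∎

The proof combines the classical hardness of maximizing a norm over a polytope [18] with the principle that $W_2$ linearizes to a weighted negative Sobolev norm [19]. The means encode the polytope. Cancellation among nearly equal variances produces a high power of the norm.

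## VII. Practical Regime Map

**Table II. Exact optimal transport between GMMs.**

| Regime | Task | Status |
|---|---|---|
| One component on each side | Distance and geodesic | Classical closed form |
| Positive definite, $d=5$, $3+2$ components | Formula for $W$ | None in any o-minimal structure |
| Positive definite, suitable fixed $d,K$ | $W^2$ within $2^{-\ell}$ | PSPACE-complete |
| Positive definite, suitable fixed $d,K$ | Midpoint within $W/10$ | PSPACE-hard |
| Singular, suitable fixed $d,K$ | Equality of distances, or midpoint within $W/10$ | No algorithm |
| Spherical, $\hat\rho\to0$, growing $d,K$ | $W$ within a factor $2^{N^c}$ | NP-hard |

These are worst-case statements, and we have not optimized $d$ and $K$ in Theorems 3 and 4. Theorem 4 uses exponentially large condition numbers. Theorem 5 uses exponentially small weights and distances.

None of the results excludes a flow whose *cost* is near-optimal up to a moderate additive error. They indicate that a general surrogate should aim for this kind of guarantee.

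## VIII. Conclusion

Passing from Gaussians to finite mixtures turns a problem with a one-line solution into one that can express any computation. This rules out o-minimal formulas for the distance, and it rules out general algorithms for the optimal flow at the boundary of the covariance cone. Two questions remain open: the smallest dimension in which undecidability occurs, and the complexity of additive inverse-polynomial approximation in growing dimension.

## Appendix

### A. Proof of Lemma 2

We use two published estimates. The first is Baker's theorem [20]. For fixed multiplicatively independent algebraic numbers, there is a constant $B$ such that
$$\big|\lambda_0^{k_0}\cdots\lambda_{m-1}^{k_{m-1}}-1\big|\ge(2\|k\|_\infty)^{-B}\qquad(0\ne k\in\mathbb Z^m).\tag{9}$$

The second is the Erdős–Turán–Koksma inequality [21]. For every integer $H\ge1$, the box discrepancy of points $t_1,\dots,t_J\in\mathbb R^m/\mathbb Z^m$ is at most
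$$C_m\Big(\frac1H+\sum_{0<\|k\|_\infty\le H}\Big|\frac1J\sum_{l=1}^Je^{2\pi i\langle k,t_l\rangle}\Big|\Big).$$

For consecutive points of a $U$-orbit on the torus of arguments, each inner average is a geometric sum. By (9), it has modulus at most $2(2H)^B/J$. Choosing first $H$ and then $J$ as large powers of $1/\xi$ gives the following fact.

> **(D)** For $0<\xi\le1/2$, any $\xi^{-O(1)}$ consecutive points of a $U$-orbit meet every product of arcs of length $\xi$.

By projection, the same holds for rotation by $\lambda_0$ on the circle.

For $j\ge1$, let $\delta_j$ be the distance from $\arg z_{2j}-\arg z_{2j-1}$ to $\pi\mathbb Z$. It is positive for generic $x$ and invariant under all the $R_i$. As $z_{2j-1}$ and $z_{2j}$ rotate together, each color occurs on an arc of length at least $\delta_j$. By (D), the capacity of register $j$ is finite. If $\delta_j\ge\xi$, it is at most $\xi^{-O(1)}$ along the entire $R_j$-orbit. Also, $\gamma(\delta_j<\xi)=2\xi/\pi$.

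*(a)* If step 1 finds a nonzero register, the claim is immediate. Otherwise step 2 loads $n$ and step 3 simulates $M$ exactly, unless an overflow occurs. Each register stays in its original interval of constant color. Step 4 therefore restores $x$.

*(b)* A run that starts inside a register routine leaves it within $O(1)$ steps. After that, every operation has its stated meaning. The capacity of register 0 bounds the length of step 2, and the capacity of the clock bounds that of step 3. The sum of all capacities bounds the length of step 4. The estimates above now give (b).

*(c)* Let $\alpha=\arg\lambda_0$ and
$$\beta=\min_{1\le l\le n+T+1}\operatorname{dist}(l\alpha,\pi\mathbb Z).$$
Applying (9) to $\lambda_0^{2l}$ gives $\beta\ge P^{-O(1)}$. Consider the box
$$\arg z_0\in(0,\theta),\qquad \arg z_{2j-1}\in(\alpha-\beta,\alpha),\qquad \arg z_{2j}\in(\alpha,\alpha+\beta).$$
On this box, register 0 is zero. For $j\ge1$ we have $c_j(R_j^{-1}x)=-1$, while $c_j(R_j^lx)=1$ for $0\le l\le n+T$. So these registers are zero and have capacity at least $n+T$.

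The simulation therefore finishes without overflow, and branch $b$ dies within $O(P)$ steps. All sides of the box have length at least $P^{-O(1)}$, so (D) proves (c). ∎

### B. Proof of Lemma 3

By Lemma 2(a), the run launched by $e_b$ from $(h,x)$ returns to $(h,U^bx)$. It never repeats a non-hub configuration, because it is deterministic and ends. If two such runs meet at a non-hub configuration, they return to the same point and hence started from the same $x$.

Choose $e_b$ at the hub, the program transition along these runs, and the idle transition everywhere else. The resulting map is a measurable bijection of the generic configurations. The indicators of the chosen transitions therefore satisfy (4).

For uniqueness, take any circulation with $f_{e_b}=1$. Let $\nu$ be the finite measure on non-hub configurations whose density with respect to $\gamma$ is the weight of the enabled program transition. This density is zero at the dead state. Cancelling the idle weights in (4) gives
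$$\nu=\nu_0+\Phi_\#\nu.$$
Here $\nu_0$ is the inflow through $e_b$, and $\Phi$ performs one program step, discarding mass that reaches the hub. Iteration yields
$$\nu=\sum_{l<k}\Phi^l_\#\nu_0+\Phi^k_\#\nu.$$
Every run ends, so the mass of the last term tends to zero. Hence $\nu_0$ determines $\nu$, and $\nu$ determines the circulation. ∎

### C. Proof of Lemma 4

*1) A discrete potential.* Take $L$ from Lemma 2(c). Let $H$ be the set of generic $x$ for which branch $b$, launched from $(h,x)$, dies within $L$ steps. Put $V=U^{2b-1}$ and
$$\tau(x)=\min\{l\ge0:V^lx\in H\}\le L.$$
Define a source potential $\Theta^-$ and a target potential $\Theta^+$ as follows.

- At the hub, $\Theta^-(h,x)=\tau(x)$ and $\Theta^+(h,x)=\tau(U^{b-1}x)$.
- For a state $q\ne h$, set $\Theta^\pm(q,x)=\Theta^+(h,x')$ if the run from $(q,x)$ returns to $(h,x')$. Set $\Theta^\pm(q,x)=-1$ if it dies.
- For a transition $e$ into $q'$, set $\Theta^\pm(e,x)=\Theta^+(q',O_ex)$.

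Both potentials take values in $[-1,L]$. They differ only at the hub, and there by a rotation. Consequently, every latent coupling satisfies
$$\mathbb E\big[\Theta^-(u,x)-\Theta^+(v,y)\big]=0.\tag{10}$$

We claim that on every arc with $\langle g_{uv},x\rangle=|\langle w_u,x\rangle|$,
$$\Theta^-(u,x)-\Theta^+(v,O_{uv}x)\ge\mathbf 1_{(u,v)=(h,e_b)}.\tag{11}$$
If $u\ne h$, the left side is zero by definition.

On the arc $(h,e_{1-b})$, the run either dies or returns to $(h,U^{1-b}x)$. The target potential is then $-1$ or $\tau(x)$, so (11) holds.

On the arc $(h,e_b)$, a run that dies gives the difference $\tau(x)+1\ge1$. A run that returns has $x\notin H$, and its target potential is $\tau(Vx)=\tau(x)-1$. This proves (11).

*2) Stability of the potential.* Let $0<\xi,\eta\le1/2$. By Lemma 2(b) and a union bound, there is $L'=(P/\xi)^{O(1)}$ with the following property. Outside a set of $y$ of measure at most $\xi$, all runs from non-hub configurations $(q,y)$ and $(q,O_ey)$ end within $L'$ steps. Call such $y$ *short*.

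Put $D=L'+2L+2$. Consider the numbers $\operatorname{Im}(Gy)_a$, where $G$ is a word of length at most $D$ in $R_0^{\pm1},\dots,R_r^{\pm1},U^{\pm1}$. For short $y$, evaluating $\Theta^+(v,y)$ reads only the signs of these numbers. Any generic point with the same signs therefore has the same potential.

The generators commute, so there are at most $m(2D+1)^{r+2}$ such numbers. Each is a linear form of norm one. Call a point *safe* if all of them exceed $\eta$ in absolute value. The unsafe points have Gaussian measure at most $m(2D+1)^{r+2}\eta$.

*3) Conclusion.* Let $\mathcal E$ be the event that $x$ and $y$ are generic and safe, $y$ is short, and $S<\eta^2/2$.

On $\mathcal E$, the pair $(u,v)$ is an arc and $\|y-O_{uv}x\|<\eta$. The term $|\langle w_u,x\rangle|-\langle g_{uv},x\rangle$ in (5) is either zero or larger than $2\eta$, so it is zero. Since $y$ is safe and short, $\Theta^+(v,y)=\Theta^+(v,O_{uv}x)$. Thus (11) applies on $\mathcal E$ with $y$ in place of $O_{uv}x$.

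Combining this with (10) and Markov's inequality gives
$$\mathbb P(u=h,v=e_b)\le(L+2)\,\mathbb P(\mathcal E^c)\le(L+2)\Big(\xi+2m(2D+1)^{r+2}\eta+\frac{2\mathbb ES}{\eta^2}\Big).$$
Choose first $\xi$, then $\eta$, and finally the bound on $\mathbb ES$, so that each of the three contributions is at most $\varepsilon/3$. Each choice can be a fixed power of $\varepsilon/P$. ∎

### D. The polynomial-space algorithm

Let $B=2^k$, where $k$ is a sufficiently large polynomial in $N+\ell$. Replace each scalar standard Gaussian by the uniform law on its $B$ quantiles of orders $(i-\frac12)/B$. The resulting $W_2$ error is $B^{-\Omega(1)}$.

Round the mixture weights to multiples of $1/B$, keeping their sum equal to one. Push the product grid forward by each map $x\mapsto\mu+\Sigma^{1/2}x$, and approximate the coordinates by multiples of $1/B$.

This gives two uniform measures on $J=B^{d+1}$ points each, with repetitions allowed. Their squared distance is within $2^{-\ell}$ of $W^2$. Each point is computable from its index in polynomial space. By Birkhoff's theorem, it remains to find the minimum cost $\mathrm{OPT}$ of a bipartite perfect matching with nonnegative integer costs $c_{ij}\le J^{O(1)}$.

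Fenner, Gurjar and Thierauf [22, Lemma 3.7] construct, in polylogarithmic space, a family of $J^{O(\log J)}$ nonnegative integer weight functions with $O(\log^2J)$ bits. In any bipartite graph on these vertices that has a perfect matching, one of the functions has a unique minimum-weight perfect matching.

Apply this to the union of all minimum-cost matchings. Every perfect matching of that union has cost $\mathrm{OPT}$ [22, Corollary 3.3]. Let $Z$ exceed the total weight of every matching under every function in the family. For each function $w$, consider
$$\det\big(2^{Zc_{ij}+w_{ij}}\big)_{i,j}.$$
Its 2-adic valuation is always at least $Z\cdot\mathrm{OPT}$. For an isolating $w$, it is less than $Z(\mathrm{OPT}+1)$. The smallest valuation therefore determines $\mathrm{OPT}$.

Integer determinants lie in uniform $\mathrm{NC}^2$, so their bits are computable in space polylogarithmic in the input size. Recomputing matrix entries on demand uses polynomial space in $N+\ell$ overall. ∎

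### E. Proof of Theorem 5

*1) The polytope.* Take a 3-CNF formula on $d$ variables, with distinct clauses and three distinct variables per clause. By adding unused variables, assume that $d$ is even and large. Set
$$\eta=\frac1{10d},\qquad R=10d^2,\qquad r_0=2R\sqrt d,\qquad \alpha=\frac{1+\eta}4,\qquad p=\alpha r_0^2.$$
Then $p$ is an integer and $\eta R^2=10d^3$. We write $A\lesssim B$ for $A\le e^{o(d^3)}B$, uniformly in the formula and in the spatial variable.

Let the vectors $a_i$ consist of the signed coordinate vectors and one vector for each clause. The clause vector has entry $-1$ for a positive literal and $+1$ for a negative literal. A point $u\in\{\pm1\}^d$ satisfies the formula exactly when $\langle a_i,u\rangle\le1$ for all $i$.

If the formula is unsatisfiable, then for all $u\in\mathbb R^d$,
$$\max_i\langle a_i,u\rangle\le1+\eta\quad\Longrightarrow\quad\|u\|^2\le(d-2)(1+\eta)^2\le d-1.\tag{12}$$
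Indeed, the signs of $u$ falsify some clause. The absolute values of its three coordinates then sum to at most $1+\eta$.

*2) The mixtures.* Put $\epsilon=1/(4pr_0^2)$ and define
$$\Psi(x)=\Big(\frac{1-e^{-\epsilon\|x\|^2}}{\epsilon}\Big)^p,\qquad \bar\Psi=\int\Psi\,d\gamma,\qquad J=(\Psi-\bar\Psi)\gamma.$$
The function $\Psi$ is radially increasing. It satisfies $\Psi\le\|x\|^{2p}$ everywhere, and $\Psi\ge\frac12\|x\|^{2p}$ for $\|x\|\le2r_0$.

By the binomial theorem, $J$ is a linear combination of the densities $\mathcal N(0,(1+2l\epsilon)^{-1}I)$ for $0\le l\le p$. The coefficients are rational because $d$ is even. Separating them by sign gives $J=J_+-J_-$, where $J_+$ and $J_-$ have equal mass.

Let $\delta=(\epsilon/4)^p$. Then $\delta J_-\le\gamma/4$ and $\delta\le r_0^{-2p}$. Choose rational $w_i$ within a factor two of $\exp(R^2\|a_i\|^2/2-2R^2)$, and set
$$\beta=w_0\gamma+\sum_iw_i\,\mathcal N(Ra_i,I),\qquad \rho_0=\beta+\delta J_-,\qquad \rho_1=\beta+\delta J_+.$$
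Here $w_0\in[\frac12,1]$ makes the total mass one. These GMMs are constructed in polynomial time and have the required covariances. Up to a factor two,
$$\beta(x)\asymp\gamma(x)\Big(1+\sum_ie^{R\langle a_i,x\rangle-2R^2}\Big).\tag{13}$$

We will use the elementary bound
$$t^{2p}\le s^{2p}\exp\big(p(t^2-s^2)/s^2\big)\qquad(t\ge0,\ s>0).\tag{14}$$
With $s=r_0$, it gives $\bar\Psi\lesssim r_0^{2p}e^{-p}$. Finally, put $Z=r_0^{4p}e^{-r_0^2/2}$.

*3) Satisfiable formulas.* Let $u^*$ be a satisfying assignment and $x^*=2Ru^*$, so that $\|x^*\|=r_0$. Since $r_0=o(d^3)$, on the unit ball about $x^*$ we have
$$\rho_0\lesssim e^{-r_0^2/2},\qquad J\gtrsim r_0^{2p}e^{-r_0^2/2}.$$
The function $\phi(x)=(1-\|x-x^*\|^2)_+^2$ has $\|\nabla\phi\|\le4$, an 8-Lipschitz gradient, and Lebesgue integral $e^{-O(d\log d)}$. Taylor's inequality under an optimal coupling gives
$$\delta\int\phi J\le\|\nabla\phi\|_{L^2(\rho_0)}W+4W^2.$$
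Hence $\delta r_0^{2p}e^{-r_0^2/2}\lesssim e^{-r_0^2/4}W+W^2$. Whichever term on the right is larger, the bound $\delta r_0^{2p}\le1$ yields
$$W^2\gtrsim\delta^2Z.\tag{15}$$

*4) Unsatisfiable formulas.* Regarding radial functions as functions of the radius, define
$$j(r)=r^{1-d}\int_r^\infty J(t)\,t^{d-1}dt=-r^{1-d}\int_0^rJ(t)\,t^{d-1}dt.$$
The function $J$ has integral zero and changes sign once, so $j\ge0$. The field $j(\|x\|)x/\|x\|$ has divergence $-J$.

The path $\rho_t=\rho_0+t\delta J$ therefore solves the continuity equation with $\delta$ times this field as its flux. Since $\rho_t\ge\beta$, the Benamou–Brenier inequality [1], [14] gives
$$W^2\le\delta^2\int\frac{j(\|x\|)^2}{\beta(x)}\,dx.\tag{16}$$

For $r\le1$ we have $j(r)\le\bar\Psi\gamma(0)$. For $r\ge1$,
$$\int_r^\infty(t/r)^{d-1}e^{-(1/2-\alpha)(t^2-r^2)}dt\le\int_0^\infty(1+t)^{d-1}e^{-t^2/5}dt\lesssim1.$$
Applying (14) with $s=\max(r,r_0)$ now yields
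$$\frac{j(r)^2}{\gamma(r)}\lesssim\begin{cases}Z\,e^{\eta(r^2-r_0^2)/2},&r\le r_0,\\ r^{4p}\gamma(r),&r\ge r_0.\end{cases}\tag{17}$$
By Stirling's formula,
$$\int\|x\|^{4p}d\gamma\lesssim(4p/e)^{2p}\le Ze^{\eta^2r_0^2/2}=Ze^{2d^3}.$$
The ball of radius $r_0$ has volume $e^{O(d\log d)}$. Thus $\int j^2/\gamma\lesssim Ze^{2d^3}$.

Split the integral in (16) at $\|x\|^2=r_0^2-4R^2$. By (17) and $\beta\ge\gamma/2$, the inner part is $\lesssim Ze^{-20d^3}$. On the outer part, (12) with $u=x/(2R)$ and (13) give $\beta\gtrsim e^{20d^3}\gamma$. Therefore
$$W^2\lesssim\delta^2Z\,e^{-18d^3}.\tag{18}$$

By (15) and (18), an approximation of $W$ within a factor $e^{d^3}$ decides satisfiability. Since $N=d^{O(1)}$, the theorem follows. ∎

## References

[1] J.-D. Benamou and Y. Brenier, "A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem," *Numer. Math.*, vol. 84, 2000.

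[2] Y. Chen, T. T. Georgiou, and A. Tannenbaum, "Optimal transport for Gaussian mixture models," *IEEE Access*, vol. 7, 2019.

[3] J. Delon and A. Desolneux, "A Wasserstein-type distance in the space of Gaussian mixture models," *SIAM J. Imaging Sci.*, vol. 13, 2020.

[4] G. Rapakoulias et al., "Go with the flow: Fast diffusion for Gaussian mixture models," 2025.

[5] S. Ganguly, G. Rapakoulias, and P. Tsiotras, "Lifted Schrödinger bridges for Gaussian mixture endpoints: Projection gaps and path-space obstructions," arXiv:2605.24795, 2026.

[6] E. Rostami, T.-M. Laleg-Kirati, and H. Tembine, "An explicit surrogate for Gaussian mixture flow matching with Wasserstein gap bounds," arXiv:2603.28992, 2026.

[7] B. Taşkesen, S. Shafieezadeh-Abadeh, and D. Kuhn, "Semi-discrete optimal transport: Hardness, regularization and numerical solution," *Math. Program.*, vol. 199, 2023.

[8] B. Taşkesen, S. Shafieezadeh-Abadeh, D. Kuhn, and K. Natarajan, "Discrete optimal transport with independent marginals is #P-hard," arXiv:2203.01161, 2022.

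[9] J. M. Altschuler and E. Boix-Adserà, "Wasserstein barycenters are NP-hard to compute," arXiv:2101.01100, 2021.

[10] Y. Lee, H. Boche, and G. Kutyniok, "Computability of optimizers," arXiv:2301.06148, 2023.

[11] C. Moore, "Unpredictability and undecidability in dynamical systems," *Phys. Rev. Lett.*, vol. 64, 1990.

[12] Ł. Grabowski, "On Turing dynamical systems and the Atiyah problem," *Invent. Math.*, vol. 198, 2014.

[13] H. Buhrman, R. Cleve, M. Koucký, B. Loff, and F. Speelman, "Computing with a full memory: Catalytic space," in *Proc. STOC*, 2014.

[14] L. Ambrosio, N. Gigli, and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.

[15] L. van den Dries, A. Macintyre, and D. Marker, "The elementary theory of restricted analytic fields with exponentiation," *Ann. of Math.*, vol. 140, 1994.

[16] P. Speissegger, "The Pfaffian closure of an o-minimal structure," *J. Reine Angew. Math.*, vol. 508, 1999.

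[17] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[18] H. L. Bodlaender, P. Gritzmann, V. Klee, and J. van Leeuwen, "Computational complexity of norm-maximization," *Combinatorica*, vol. 10, 1990.

[19] R. Peyre, "Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance," *ESAIM Control Optim. Calc. Var.*, vol. 24, 2018.

[20] A. Baker and G. Wüstholz, "Logarithmic forms and group varieties," *J. Reine Angew. Math.*, vol. 442, 1993.

[21] M. Drmota and R. F. Tichy, *Sequences, Discrepancies and Applications*. Springer, 1997.

[22] S. Fenner, R. Gurjar, and T. Thierauf, "Bipartite perfect matching is in quasi-NC," arXiv:1601.06319, 2016.
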